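# Limits of Dual Dynamic Programming with Random Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual dynamic programming cannot diverge, but the convergence of its projected off-policy update has been supported only by experiments with random bases. We study how far boundedness can be strengthened to convergence for such bases. We assume uniform projection weights, Gaussian rewards, and $k$ random orthonormal directions over $n$ state-action pairs. In the dual, these directions form a regular simplex around a constant vector. Let $\lambda$ be the expected maximum of $|A|$ standard normal variables, and let the discount tend to one. On large, rapidly mixing MDPs, the primal update passes from global convergence to global divergence at $k/n=1/(1+\lambda^2)$. The dual update converges for every fixed ratio $k/n<1$ if $\lambda^2<8$, which covers up to 250 actions. If $\lambda^2>8$, as with 300 actions or more, we find the exact ratio at which a suitably placed simplex can make it oscillate forever. As $|A|\to\infty$, the advantage disappears: on every MDP with bounded concentrability, the dual can oscillate as soon as the primal diverges, at $k=n/(2\ln|A|)$.

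**Keywords:** Dynamic Programming, Dual Representations, Random Bases, Convergence, Lower Bounds

## 1. Introduction

Approximate dynamic programming alternates a Bellman update with a projection onto a set of representable functions. When the update is greedy, this combination can diverge (Boyan and Moore, 1995) or lack a fixed point (de Farias and Van Roy, 2000). Wang et al. (2008) proposed to approximate visit distributions instead of values, which confines the iterates to a simplex. They proved convergence of the projected on-policy update. For the projected off-policy update, they observed convergence with random bases and left the proof open.

Existing theory does not explain this observation or locate its limits. Sufficient conditions for convergence constrain the approximator or the sampling distribution (Gordon, 1995; Melo et al., 2008). Results on bounded Q-learning do not give convergence, and counterexamples use specially constructed features (Meyn, 2024; Mehta and Meyn, 2026). The closest analyses of random features concern the linear problem of evaluating one policy (Thomas, 2022; Brellmann et al., 2024).

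In this paper, we obtain sharp thresholds for the nonlinear greedy update. Rewards are Gaussian, weights are uniform, and the dual basis is a randomly oriented regular simplex. First consider rapidly mixing MDPs, which include the random benchmark of Wang et al., and let $k/n\to\alpha$. The two representations then differ by a sign:

- The primal converges from every initial point if $\gamma(\lambda\sqrt{\alpha(1-\alpha)}+\alpha)<1$. It diverges from every initial point if the inequality is reversed.
- The dual converges from every initial point if $\gamma(\lambda\sqrt{p(1-p)}-p)<1$ for all $p\le\alpha$. If the inequality is reversed at $p=\alpha$, a suitable center and size for the simplex make it oscillate from an open set of initial points.

Thus the dual has a provable advantage, and the advantage has an exact limit. With many actions, the primal threshold and the dual counterexample extend to every MDP with bounded concentrability, however slowly it mixes.

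The counterexample needs a long horizon or a large reward range. We show that this is unavoidable in the mixing case. At horizons somewhat shorter than $\sqrt n$, the dual always converges, but only to a vanishing neighborhood of the constant vector on which it was centered.

The mechanism is the overestimation identified by Thrun and Schwartz (1993), who modeled approximation error as independent noise. Here the error is produced by a fixed basis and fed back at every step. We show that this feedback reduces to a scalar map. Its positive slope governs divergence, which the simplex prevents. Its negative slope governs oscillation, which the simplex need not prevent.

## 2. Preliminaries

An MDP has $n=|S||A|$ state-action pairs, an $n\times|S|$ transition matrix $P$, rewards $r$, and a discount $\gamma<1$. For vectors indexed by pairs or by states, $\bar y$ is the average entry, $\langle y,y'\rangle$ is the average of the entrywise products, and $\|y\|^2=\langle y,y\rangle$. Define

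$$\Pi^*[q]_{(s)}=\max_a q_{(sa)},\qquad m(q)=\overline{\Pi^*[q]},\qquad N(q)=\big\|\Pi^*[\,|q|\,]\big\|.$$

The function $m$ is convex and positively homogeneous, so $m(q)-m(q')\le m(q-q')$. The function $N$ is a norm, and

$$\|q\|\le N(q)\le\sqrt{|A|}\,\|q\|,\qquad \|\Pi^*[q]-\Pi^*[q']\|\le N(q-q').$$

Let $\lambda$ be the expected maximum of $|A|$ independent standard normal variables. Then $\lambda\sim\sqrt{2\ln|A|}$ as $|A|\to\infty$. We write "whp" for "with probability tending to one."

We use three standard facts (Ledoux, 2001; Davidson and Szarek, 2001).

- A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It exceeds its mean by $b$ with probability at most $e^{-b^2/2}$.
- A 1-Lipschitz function on the unit sphere in dimension $d$ deviates from its mean by $b$ with probability at most $2e^{-c_0db^2}$, for an absolute constant $c_0>0$.
- The singular values of an $l\times d$ standard Gaussian matrix, $l\ge d$, lie within $\sqrt d+b$ of $\sqrt l$ with probability at least $1-2e^{-b^2/2}$.

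## 3. Approximate Dynamic Programming with Random Bases

The rewards are independent standard normal variables. Independently, $u_1,\dots,u_k$ is a uniformly random orthonormal family. Projections use uniform weights. The discount may depend on $n$, and has a limit $\gamma_*\in(0,1]$.

### 3.1 Approximation Schemes

**Primal Representation.** The representable set is $\mathcal C=\mathrm{span}(u_1,\dots,u_k)$. This has the law of the span of $k$ Gaussian basis vectors.

**Dual Representation.** The dual approximation is a convex combination $\hat H=\sum_iw_i\Upsilon^{(i)}$ of row-stochastic matrices. Its update satisfies

$$(\mathcal M\hat H)r=(1-\gamma)r+\gamma P\Pi^*[\hat Hr],$$

and its projection measures error through $\hat Hr$. Hence only the vectors $\Upsilon^{(i)}r$ matter.

Given a *center* $c$ and a *size* $R>0$, we take

$$\Upsilon^{(i)}r=c\mathbf 1+(1-\gamma)R(u_i-u_0),\qquad u_0=\frac1k\sum_{j=1}^ku_j.$$

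Such matrices exist exactly when all these entries lie between $\min r$ and $\max r$. We then call $(c,R)$ *admissible*. This model idealizes the random matrices of Wang et al., whose vectors $\Upsilon^{(i)}r$ scatter independently around a constant. It is not the same distribution.

Put $q=(\hat Hr-c\mathbf 1)/(1-\gamma)$, so that the representable set is $\mathcal C=\mathrm{conv}\{R(u_i-u_0)\}$. Both projected off-policy updates now read

$$y_{t+1}=r-c\mathbf 1+\gamma P\Pi^*[q_t],\qquad q_{t+1}=\mathcal Py_{t+1},\tag{1}$$

where $\mathcal P$ is the projection onto $\mathcal C$, and $c=0$ in the primal. We call $y_t$ the *target*. In both cases $\mathcal P$ is non-expansive and $\mathcal P0=0$.

The dual projection has weights

$$Rw_i=(\langle u_i,y\rangle-\tau)_+,\tag{2}$$

with $\tau$ chosen so that they sum to one. On the region where $w$ has support $F$, the map $\mathcal P$ is affine. Its linear part is the orthogonal projection $Q_F$ onto $\mathrm{span}\{u_i-u_j:i,j\in F\}$.

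We write $Q$ for $\mathcal P$ in the primal and for $Q_{\{1,\dots,k\}}$ in the dual. In the dual, $\mathcal Py=Qy$ whenever $|\langle u_i-u_0,y\rangle|\le R/k$ for all $i$. Concentration on the sphere also gives, whp,

$$\max_i|\langle u_i,y\rangle|=O\big(\sqrt{\ln n/n}\big)\,\|y\|\quad\text{for all }y\in\mathrm{span}(\mathbf 1,r).\tag{3}$$

### 3.2 Two Settings

**(I) Mixing MDPs.** Here $|A|\ge2$ is fixed, $|S|\to\infty$, and $k/n\to\alpha\in(0,1)$. The matrix $D=P-\mathbf 1\mathbf 1^\top/|S|$ satisfies $\|Dv\|\le\epsilon\|v\|$ for all $v$. Every result holds when $\epsilon$ is below a positive constant depending only on $|A|$, $\alpha$ and $\gamma_*$. Set

$$\kappa=\lambda^2\alpha,\qquad \sigma_\pm(p)=\lambda\sqrt{p(1-p)}\pm p,\qquad \sigma_\pm=\sigma_\pm(\alpha).$$

The random MDPs of Wang et al. belong to this setting. If $P$ is obtained by normalizing the rows of a matrix $W$ with independent uniform entries, then

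$$D=\mathrm{diag}(W\mathbf 1)^{-1}\big(W-\tfrac12\mathbf 1\mathbf 1^\top\big)\big(I-\mathbf 1\mathbf 1^\top/|S|\big).$$

The middle factor has Euclidean operator norm $O(\sqrt n)$ whp, and the row sums exceed $|S|/4$. Hence $\epsilon=O(|S|^{-1/2})$.

**(II) Many actions.** Here $|A|\to\infty$, $|S|$ is arbitrary, and $(2\ln|A|)k/n\to\kappa\in(0,\infty)$. The matrix $P$ is fixed independently of $r$ and the basis. It has bounded concentrability, meaning that for a constant $C$,

$$\sum_s\max_aP_{(sa,s')}\le C\quad\text{for every }s'.$$

This includes every MDP in which each state can be entered from at most $C$ states. Jensen's inequality gives

$$N(Pv)\le\sqrt C\,\|v\|.\tag{4}$$

In this setting, set $\alpha=0$ and $\sigma_+=\sigma_-=\sqrt\kappa$.

## 4. Reduction to a Scalar Update

We first estimate the effect of maximizing a randomly projected vector. Both estimates use the combination of concentration and counting from Milman's (1971) proof of Dvoretzky's theorem.

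**Lemma 1** *In setting (I), for every $\eta>0$ there is $\theta>0$ with the following property. Let $\mathcal X$ be a set of vectors that rotates with $(r,u_1,\dots,u_k)$ under every orthogonal map fixing $\mathbf 1$. If $|\mathcal X|\le e^{\theta n}$ whp, then whp every $y\in\mathcal X$ satisfies*

$$\Big|m(y)-\bar y-\lambda\|y-\bar y\mathbf 1\|\Big|\le\eta\|y\|.$$

**Proof** Apply to the rewards and the basis an independent, uniformly random orthogonal map $O$ fixing $\mathbf 1$. Their joint law is unchanged. For fixed $y$,

$$m(Oy)=\bar y+\|y-\bar y\mathbf 1\|\,m(\omega),$$

where $\omega$ is uniform on the unit sphere of $\mathbf 1^\perp$. Writing a Gaussian vector in $\mathbf 1^\perp$ as its length times $\omega$ shows that $\mathrm E\,m(\omega)\to\lambda$. Since $m$ is $\sqrt{|A|}$-Lipschitz, there is $\theta>0$ such that $\Pr(|m(\omega)-\lambda|>\eta)\le2e^{-2\theta n}$ for large $n$. A union bound finishes the proof. ■

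If $y$ is an orthogonal projection of $\mathbf 1$, then $\bar y=\|y\|^2$. In that case the lemma estimates $m(\pm y)$ by $\sigma_\pm(\|y\|^2)$.

**Lemma 2** *In setting (II), let $E=\mathrm{span}(r)+\mathrm{range}(P)$. For every $\eta>0$, whp all $y\in E$ satisfy*

$$\Big\|\Pi^*[Qy]-\sqrt\kappa\,\|y\|\mathbf 1\Big\|\le\eta\|y\|+\frac kn\,N(y).$$

**Proof** Let $p=\mathrm{rank}(Q)/n$ and $d=\dim E\le2|S|$. Then $p\to0$ and $d/k\to0$. Let $B$ be an isometry from Euclidean $\mathbb R^d$ onto $E$, and put $T=B^*QB$. The component of $QB$ orthogonal to $E$ has Gram matrix $T-T^2$, so

$$QB=BT+W(T-T^2)^{1/2},$$

where $W$ is an isometry into $E^\perp$. By rotation invariance, $W$ is uniformly distributed.

The matrix $T$ is the Gram matrix of a $pn\times d$ block of a uniformly random orthogonal matrix. The Gaussian singular value bounds therefore give $T=pI+O_P(\sqrt{pd/n})$. We may also realize $W$ by projecting a standard Gaussian $n\times d$ matrix $G$ onto $E^\perp$ and taking the polar factor. The same bounds give $\|W-G\|_{\rm op}=O_P(\sqrt{d/n})$.

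Thus, uniformly over unit vectors $y\in E$,

$$Qy-py=G\xi+e,\qquad |\xi|=(1+o_P(1))\sqrt p,\qquad \|e\|=O_P(\sqrt{pd/n}).$$

In particular, $N(e)\le\sqrt{|A|}\,\|e\|=O_P(\sqrt p)$, which tends to zero.

For a fixed unit vector $\xi$, the quantity $\|\Pi^*[G\xi]-\lambda\mathbf 1\|$ has mean at most one and is $|S|^{-1/2}$-Lipschitz in the entries of $G\xi$. It exceeds $1+\sqrt\lambda$ with probability at most $e^{-|S|\lambda/2}$. Fix $\delta\le1/2$ and take a symmetric $\delta$-net of the unit sphere with at most $2(3/\delta)^d$ points. Whp the bound holds throughout the net.

It follows that $N(G\xi)\le3\lambda$ on the net. Since $N$ is a norm, $N(G\xi)\le6\lambda$ on the whole sphere. Consequently,

$$\sup_{|\xi|=1}\|\Pi^*[G\xi]-\lambda\mathbf 1\|\le1+\sqrt\lambda+6\delta\lambda.$$

Now $\delta$ is arbitrary and $\lambda\sqrt p\to\sqrt\kappa$. Restoring the term $py$ changes the maximum by at most $pN(y)$ in norm, which gives the result. ■

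In both settings, the update is approximated by the strictly convex function

$$h(x)=\alpha x+\sqrt{\kappa\,\big(1+(1-\alpha)x^2\big)}.$$

Its slopes at $-\infty$ and $+\infty$ are $-\sigma_-$ and $\sigma_+$. Let $R_n=\sqrt n\ln n$ in setting (I), and $R_n=n\ln n$ in setting (II).

**Lemma 3** *There is a constant $L\ge1$ such that, for every $\eta>0$, the following holds whp, provided in setting (I) that $\epsilon$ is small enough in terms of $\eta$ and $|A|$. If a target is $y=r+x\mathbf 1+e$ with $e\in\mathrm{range}(P)$, then the next target is $r+x'\mathbf 1+e'$ with $e'\in\mathrm{range}(P)$ and*

$$|x'+c-\gamma_*h(x)|\le\eta(1+|x|)+LN(e),\qquad N(e')\le\eta\big(1+|x|+N(e)\big).\tag{5}$$

*In the primal, this holds for all $x$ and $e$. In the dual with $R\ge R_n$, it holds when $|x|$ and $N(e)$ are bounded by any fixed constant.*

**Proof** In setting (I), take

$$x'=\gamma\,m(\mathcal Py)-c,\qquad e'=\gamma D\,\Pi^*[\mathcal Py].\tag{6}$$

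Then $N(e')\le|A|\epsilon\|y\|$, which gives the second inequality.

Removing $e$ from $y$ changes $m(\mathcal Py)$ by at most $\sqrt{|A|}\,N(e)$. Also $\mathcal P(r+x\mathbf 1)=Q(r+x\mathbf 1)$, using (3) in the dual. Since $Q$ projects onto a uniformly random subspace,

$$\overline{Q(r+x\mathbf 1)}=\alpha x+o_P(1)(1+|x|),\qquad \|Q(r+x\mathbf 1)\|^2=(\alpha+o_P(1))(1+x^2).$$

Apply Lemma 1 to $Q(r\cos\phi+\mathbf 1\sin\phi)$ for $\phi$ in a fine finite grid. Continuity and homogeneity give

$$m(Q(r+x\mathbf 1))=h(x)+o_P(1)(1+|x|)$$

uniformly in $x$. This proves the first inequality.

In setting (II), $\mathcal Py=Qy$, since in the dual $\|y\|\le\ln n\le R/k$. Take

$$x'=\gamma\sqrt\kappa\,\|y\|-c,\qquad e'=\gamma P\big(\Pi^*[Qy]-\sqrt\kappa\,\|y\|\mathbf 1\big).$$

The first inequality follows from $\|r+x\mathbf 1\|=(1+o_P(1))\sqrt{1+x^2}$. The second follows from (4) and Lemma 2, because $N(r)=O_P(\lambda)$ and $\lambda k/n\to0$. ■

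Every target in (1) has the required form, whatever the initial point.

## 5. Convergence Analysis

**Primal Representation.** Here convergence follows from a contraction argument.

**Theorem 4** *In either setting, suppose $\gamma_*\sigma_+<1$. Whp the primal update has a unique fixed point and converges to it from every initial point.*

**Proof** In setting (I), Lemma 1 gives $m(\pm Q\mathbf 1)\to\sigma_\pm\le\sigma_+$. Differences between two orbits of (6) therefore satisfy

$$|\Delta x'|\le(\gamma_*\sigma_++o(1))|\Delta x|+\sqrt{|A|}\,\|\Delta e\|,\qquad \|\Delta e'\|\le\sqrt{|A|}\,\epsilon\,(|\Delta x|+\|\Delta e\|).$$

For small $\epsilon$, the coefficient matrix has spectral radius below one. The update is then a contraction in a weighted norm.

In setting (II), two targets differ by some $\Delta\in E$. Their maximized projections differ entrywise by at most $\max_\pm\Pi^*[\pm Q\Delta]$. By Lemma 2, this is at most $\sqrt\kappa\,\|\Delta\|\mathbf 1+v$, where $\|v\|=o(1)N(\Delta)$. By (4), the next difference satisfies $N(\Delta')\le(\gamma_*\sqrt\kappa+o(1))N(\Delta)$. ■

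**Dual Representation.** The dual can converge without being a contraction. We need only a lower bound on its slope, valid on every face that it can reach. Let $\mathcal K_\delta$ be the open cone of vectors $y$ whose distance from $\mathrm{span}(\mathbf 1,r)$ is less than $\delta\|y\|$.

**Lemma 5** *In setting (I), for every $\eta>0$ there is $\delta>0$ such that whp*

$$m(-Q_F\mathbf 1)\le\max_{0\le p\le\alpha}\sigma_-(p)+\eta$$

*for every nonempty set $F=\{i:\langle u_i,y\rangle>\tau\}$ with $y\in\mathcal K_\delta$ and $\tau\in\mathbb R$.*

**Proof** We count these sets, taking $\|y\|=1$. Choose a $\delta$-net of the unit circle in $\mathrm{span}(\mathbf 1,r)$, independently of the basis. Some net point $y_0$ is within $3\delta$ of $y$. Two facts hold.

(a) By Bessel's inequality, at most $9\delta n$ indices satisfy $\sqrt n\,|\langle u_i,y-y_0\rangle|>\sqrt\delta$.

(b) Whp, for each net point $y_0$, every interval of length $2\sqrt\delta$ contains at most $\sqrt\delta\,n$ of the numbers $\sqrt n\,\langle u_i,y_0\rangle$. Indeed, these are coordinates of a uniform point on a sphere, and their empirical distribution function converges uniformly to the standard normal one.

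Hence $F$ differs in at most $(9\delta+\sqrt\delta)n$ indices from one of the $k+1$ threshold sets of $y_0$. The number of possible sets is at most

$$O(1/\delta)\,(k+1)\sum_{j\le(9\delta+\sqrt\delta)n}\binom nj.$$

For any $\theta>0$, this is below $e^{\theta n}$ when $\delta$ is small and $n$ is large.

Apply Lemma 1 to the vectors $-Q_F\mathbf 1$. The result follows because $\|Q_F\mathbf 1\|^2\le\sum_i\langle u_i,\mathbf 1\rangle^2\to\alpha$. ■

The next lemma is deterministic. Its proof views the scalar update as a gradient step and applies the usual descent inequality.

**Lemma 6** *Given $|A|$, $\delta>0$ and $\rho\in[0,1)$, there is $\epsilon>0$ with the following property. Suppose that $\|Dv\|\le\epsilon\|v\|$ for all $v$, and that $\|r-\bar r\mathbf 1\|\ge3/4$. Suppose also that*

$$\gamma\,m(-Q_F\mathbf 1)\le\rho$$

*whenever $F$ is the support of the weights of $\mathcal Py$ for some $y\in\mathcal K_\delta$ with $\|y\|>1/2$. Then the dual update converges from every initial point.*

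**Proof** Put $L=\sqrt{|A|}$, $\beta=L\epsilon$ and $g=(1-\rho)/2$. We take $\beta$ as small as needed.

For fixed $x$, the map $e\mapsto\gamma D\Pi^*[\mathcal P(r+x\mathbf 1+e)]$ is a $\beta$-contraction. Its fixed point $e(x)$ is $2\beta$-Lipschitz in $x$. Define

$$y(x)=r+x\mathbf 1+e(x),\qquad f(x)=\gamma\,m(\mathcal Py(x))-c.$$

Since $\|e(x)\|\le\beta\|y(x)\|$, we have $y(x)\in\mathcal K_\delta$ and $\|y(x)\|>1/2$.

For nearby points $x<\tilde x$, both conditions hold on the segment from $y(x)$ to $y(\tilde x)$. Along this segment $\mathcal P$ is piecewise affine, so

$$\mathcal Py(\tilde x)-\mathcal Py(x)=\tilde Q\,\big(y(\tilde x)-y(x)\big),$$

where $\tilde Q$ is a convex combination of projections $Q_F$ covered by the hypothesis. Convexity and homogeneity of $m$ give

$$f(\tilde x)-f(x)\ge-(\rho+2L\beta)(\tilde x-x)\ge-(1-g)(\tilde x-x).\tag{7}$$

Subdividing intervals extends (7) to all $x<\tilde x$.

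Now follow an orbit $(x_t,e_t)$ of (6). Write $\Delta_t=x_{t+1}-x_t$ and $d_t=\|e_t-e(x_t)\|$. Then

$$|x_{t+1}-f(x_t)|\le Ld_t,\qquad d_{t+1}\le\beta d_t+2\beta|\Delta_t|.\tag{8}$$

Let $V(x)=\int_0^x(b-f(b))\,db$. By (7), the slopes of $V'$ are at most $2-g$. Thus

$$V(x_{t+1})-V(x_t)\le-\frac g2\Delta_t^2+Ld_t|\Delta_t|\le-\frac g4\Delta_t^2+\frac{L^2}g\,d_t^2.$$

Also $d_{t+1}^2\le2\beta^2d_t^2+8\beta^2\Delta_t^2$. For small $\beta$, the quantity $V(x_t)+2L^2d_t^2/g$ therefore decreases by at least a positive multiple of $\Delta_t^2+d_t^2$. The simplex keeps $x_t$ bounded, so $\Delta_t\to0$ and $d_t\to0$.

The limit points of $x_t$ consequently form an interval $I$ of fixed points of $f$. While $x_t\in I$, (8) gives $|\Delta_t|\le Ld_t$ and $d_{t+1}\le d_t/2$.

Suppose $I$ had positive length. The orbit would visit its middle third at a time when $2Ld_t<|I|/3$. By induction it would then remain within $2Ld_t$ of that point, contradicting the definition of $I$. Hence $x_t$ converges, and so do $e_t$ and $q_t$. ■

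**Theorem 7** *In setting (I), suppose $\gamma_*\max_{0\le p\le\alpha}\sigma_-(p)<1$. Whp, for every center and size, the dual update converges to a fixed point from every initial point.*

**Proof** By (2), every support is a threshold set. Lemma 5 with small $\eta$ supplies the slope hypothesis of Lemma 6, and $\|r-\bar r\mathbf 1\|\to1$. ■

The event used in this proof depends only on the rewards and the directions $u_i$. The theorem therefore holds even if the mixing matrix $P$ is chosen after seeing them.

## 6. Limits of Convergence

### 6.1 Divergence and Oscillation

**Primal Representation.** Above the threshold of Theorem 4, no initialization helps.

**Theorem 8** *In either setting, suppose $\gamma_*\sigma_+>1$. Whp the primal update has no fixed point, and diverges at a geometric rate from every initial point.*

**Proof** Put $g=\gamma_*\sigma_+-1$. Since $h(x)\ge\alpha x+\sqrt{\kappa(1-\alpha)}\sqrt{1+x^2}$,

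$$\gamma_*h(x)-x\ge g\sqrt{1+x^2}\ge\frac g2(1+|x|).$$

Let $J=x-2LN(e)$. Taking $\eta$ small in (5), with $c=0$, gives

$$J'-J\ge\Big(\frac g2-\eta-2L\eta\Big)(1+|x|)+L(1-2\eta)N(e)\ge\frac g4(1+|x|).$$

As $x\ge J$, the quantity $J$ becomes positive and then grows geometrically. The average target is at least $\bar r+J$, so by (1) the largest entry of $q_t$ grows geometrically too. ■

**Dual Representation.** The simplex excludes this escape, but an oscillation can fit inside it.

**Theorem 9** *In either setting, suppose $\gamma_*\sigma_->1$. There are constants $c$ and $\ell>0$ such that, for any $R\ge R_n$, whp a nonempty open set of initial dual weights produces orbits with*

$$\|q_{t+1}-q_t\|_\infty\ge\ell/2\quad\text{for all }t\ge0.$$

*The pair $(c,R)$ is admissible whp if $(1-\gamma)R\le1/7$.*

**Proof** Since $\sigma_->0$, the function $h$ has a minimizer $x_*$. The ratio

$$\gamma_*\,\frac{h(x_*-\ell)-h(x_*)}{\ell}$$

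tends to zero as $\ell\to0$, and to $\gamma_*\sigma_->1$ as $\ell\to\infty$. Choose $\ell$ at which it equals one, and put $c=\gamma_*h(x_*)-x_*+\ell$. The map $f_0=\gamma_*h-c$ then exchanges $x_*$ and $x_*-\ell$, and $f_0'(x_*)=0$.

Let $I_0$ be the closed interval of radius $\zeta$ about $x_*$. Let $I_1$ be the closed interval of radius $\zeta^{3/2}$ about $x_*-\ell$. For small $\zeta<\min(1,\ell/8)$, the map $f_0$ sends each interval into the interior of the other.

Choose $\nu<\ell/8$ small, and then $\eta$ small. By (5), for $j=0,1$,

$$x\in I_j,\ N(e)\le\nu\quad\Longrightarrow\quad x'\in I_{1-j},\ N(e')\le\nu/2.$$

Start from $q_0=\mathcal P(r+x_*\mathbf 1)$. The targets alternate between these two regions forever. The same is true of all nearby initial points, since a small change in $q_0$ can be absorbed into $e_1$.

Consecutive targets differ in norm by at least $\ell-2\zeta-2\nu\ge\ell/2$. The map $q_t\mapsto y_{t+1}$ is non-expansive in the max norm, which gives the stated bound.

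Finally, whp all entries of the $u_i$ have magnitude at most $3\sqrt{\ln n}$, while $\min r\le-\sqrt{\ln n}$ and $\max r\ge\sqrt{\ln n}$. The entries of $\Upsilon^{(i)}r$ have magnitude at most $|c|+\frac67\sqrt{\ln n}$, so they lie in the reward range for large $n$. ■

Thus the example is admissible once the horizon $1/(1-\gamma)$ is at least $7R_n$. It can also be realized at a fixed discount satisfying the hypothesis, by enlarging the reward range. Add an isolated state of projection weight zero, with one very large and one very negative reward. The basis distributions may use this state, while the update (1) on the other pairs is unchanged.

### 6.2 Comparing the Thresholds

The function $\sigma_-$ is concave, vanishes at zero, and has maximum $(\sqrt{1+\lambda^2}-1)/2$. Theorems 7 and 9 therefore agree on the first ratio at which the dual can fail. Solving $\sigma_\pm(\alpha)=1$ gives the following.

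**Corollary 10** *Consider setting (I) with $\gamma_*=1$. Each statement holds whp.*

1. *The primal converges for $\alpha<1/(1+\lambda^2)$ and diverges for $\alpha>1/(1+\lambda^2)$.*
2. *If $\lambda^2<8$, the dual converges for every $\alpha\in(0,1)$.*
3. *If $\lambda^2>8$, the dual converges for*
$$\alpha<\frac{2}{\lambda^2-2+\lambda\sqrt{\lambda^2-8}}.$$
*For $\alpha$ in an interval immediately above this value, and a horizon of at least $7R_n$, some admissible basis makes it oscillate.*

Tabulated values of $\lambda$ (Tippett, 1925; Harter, 1961) give these thresholds for $k/n$.

| Actions | 2 | 5 | 250 | 300 | 1000 |
|---|---|---|---|---|---|
| $\lambda$ | 0.564 | 1.163 | 2.819 | 2.878 | 3.241 |
| Primal | 0.759 | 0.425 | 0.112 | 0.108 | 0.087 |
| Dual | none | none | none | 0.256 | 0.147 |

In setting (II), $\sigma_+=\sigma_-$. The dual can then oscillate as soon as the primal diverges, at $k\sim n/(2\gamma_*^2\ln|A|)$, on every MDP with bounded concentrability.

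### 6.3 Short Horizons

The horizon in Theorem 9 is necessary up to logarithmic factors in setting (I), if the reward range is not enlarged. At shorter horizons, the dual converges because it hardly moves.

**Theorem 11** *In setting (I), with any fixed number of actions, suppose $1-\gamma\ge n^{-1/2}\ln^2n$. Whp, for every admissible $(c,R)$, the dual update converges from every initial point, and every limit satisfies $\|q\|=o(1)$.*

**Proof** Whp $\|r\|_\infty\le2\sqrt{\ln n}$. Admissibility then gives $|c|\le2\sqrt{\ln n}$. Since $\|u_1-u_2\|=\sqrt2$, it also gives $(1-\gamma)R\le3\sqrt{\ln n}$. Hence $R\le3\sqrt n/\ln^{3/2}n$.

Let $y\in\mathcal K_\delta$ have norm above $1/2$, and let $F$ be the support in (2). By facts (a) and (b) in the proof of Lemma 5, at most $(9\delta+2\sqrt\delta)n$ indices satisfy

$$0<Rw_i\le2\sqrt{\delta/n}\,\|y\|.$$

The weights sum to one, so at most $R\sqrt{n/\delta}=o(n)$ other indices belong to $F$. Thus $|F|\le(9\delta+3\sqrt\delta)n$.

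Whp $\sum_i\langle u_i,\mathbf 1\rangle^4\le4/n$. By Cauchy–Schwarz,

$$\|Q_F\mathbf 1\|^2\le\sum_{i\in F}\langle u_i,\mathbf 1\rangle^2\le2\sqrt{|F|/n}.$$

For small $\delta$, this gives $m(-Q_F\mathbf 1)\le1/2$. Lemma 6 proves convergence.

At a fixed point of (6), $\|e\|\le\sqrt{|A|}\,\epsilon\|q\|\le\|q\|/2$, so $\|q\|\le2\|\mathcal P(r+x\mathbf 1)\|$. Since $0\in\mathcal C$, every $y$ satisfies

$$\|\mathcal Py\|^2\le\langle\mathcal Py,y\rangle\le2R\max_i|\langle u_i,y\rangle|.$$

Using (3) and $|x|\le|c|+\sqrt{|A|}\,\|q\|$, we obtain

$$\|q\|^2=O(1/\ln n)\,\big(1+|c|+\|q\|\big).$$

Hence $\|q\|\to0$. ■

In these units, the optimal action values equal $r$ plus a constant, up to an error $O(\epsilon)$. The limit in Theorem 11 captures a vanishing part of this variation.

## 7. Conclusion

We have located the limits of projected off-policy dynamic programming for a model of random bases with Gaussian rewards and uniform weights. On mixing MDPs, the dual converges in a range where the primal diverges from every initial point. With at most 250 actions, this holds throughout the primal's range of divergence. With 300 actions or more and long horizons, the dual has a sharp threshold of its own. As the number of actions grows, it can fail as early as the primal, even without mixing.

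Some cases remain open. Dual convergence is proved only in the mixing setting, and our conditions leave undecided the ratios above the interval on which $\gamma_*\sigma_->1$. We have not treated the gradient operators, nonuniform weights, or the exact distribution of dual basis matrices used by Wang et al.
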